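# On the Kernel Estimation of a Conditional Mode That Is Not Unique

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Reweighted Nadaraya Watson (RNW) estimator of the conditional mode has been illustrated on a regression model with uniform errors, where a whole interval consists of modes. This study determines what the estimator does in such models. The data are i.i.d. with a scalar covariate whose density is positive, bounded and locally Lipschitz. The conditional density is flat on a band with locally Lipschitz edges and height, and it falls off at least polynomially outside the band. The kernel is normal, and one bandwidth $h\to0$, with $nh^{2+\eta}\to\infty$ for some $\eta>0$, serves for both variables. If $h\sqrt{\log n}\to\rho$, the estimator at $x$ is asymptotically uniform on the values $y$ for which the disc of radius $\rho$ about $(x,y)$ lies in the band. If no such disc fits, it converges to the medial axis of the band. If $h$ is also polynomially small in $n$, the estimated curve has asymptotically $h^{-1}\sqrt{\log(1/h)/\pi}$ jumps per unit length. A formula with a power-saving error is obtained for the number, positions and sizes of all the jumps.

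**Key words:** Conditional mode, reweighted Nadaraya Watson estimator, uniform errors, medial axis, jumps, Gaussian extremes

## INTRODUCTION

Maximizing a kernel density estimate has been a standard way of locating a mode since Parzen (1962). Samanta and Thavaneswaran (1990) carried the method over to conditional densities with Nadaraya Watson (NW) weights. Salha and El Shekh Ahmed (2009) used instead the RNW weights of Hall *et al.* (1999) and stated a normal limit for the resulting estimator. Other work allows degenerate or non-smooth peaks (Mokkadem and Pelletier, 2003; Herrmann and Ziegler, 2004) or several modal curves (Chen *et al.*, 2016). In all of it the modes are isolated. Jiang and Kpotufe (2017) estimate flat modal sets consistently, but by a different procedure.

Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d. with joint density $f(x,y)=g(x)f(y|x)$, and put $K_h=h^{-1}K(\cdot/h)$. The RNW estimator of the conditional density is

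$$f_n(y|x)=\frac{\sum_i\tau_i(x)K_h(x-X_i)K_h(y-Y_i)}{\sum_i\tau_i(x)K_h(x-X_i)},$$

where the $\tau_i(x)$ are probabilities with $\sum_i\tau_i(x)(X_i-x)K_h(x-X_i)=0$. Let $M_n(x)$ be the smallest maximizer of $f_n(\cdot|x)$.

Salha and El Shekh Ahmed assume a unique mode in their theory. Their simulation, however, applies $M_n$ with the normal kernel to

$$Y=\sin\{2\pi(1-X)^2\}+\varepsilon,\qquad X\sim N(0,1),\quad \varepsilon\sim U[0,1].\tag{1}$$

Here every possible value of $Y$ given $X=x$ is a mode. What does $M_n$ estimate in such a model, and what kind of curve does it draw?

In this study both questions are answered for the normal kernel and a flat-topped conditional density, under Conditions 1–4 below. Theorem 1 gives the limit law. It is governed by $\lim h\sqrt{\log n}$ and by the Euclidean geometry of the band of modes. Theorem 2 counts the discontinuities of $M_n$ for polynomially small bandwidths. I know of no earlier result of either kind in this setting.

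The closest earlier results concern Gaussian processes. Their high maxima are asymptotically Poisson and uniformly located (Leadbetter *et al.*, 1983; see Beliaev and Hegde, 2026, for a quantitative version), and Lemma 4 is a variant of this fact. Weak limits for competing high peaks appear in Burgers turbulence (Kida, 1979; Molchanov *et al.*, 1995) and in max-stable theory (Kabluchko, 2009; Dombry and Kabluchko, 2018). Neither a weak limit nor a Gaussian approximation counts the jumps of the estimator, since either can hide arbitrarily many small or closely spaced jumps. Lemma 5 supplies the missing bound. It combines a volume argument of Bulinskaya's type (Azaïs and Wschebor, 2009) with the use of Taylor polynomials and algebraic counting, as in Yomdin (1983). The link between Gaussian smoothing and distance in Lemma 2 is the principle of Varadhan (1967).

## CONDITIONS

### Condition 1

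$K$ is the standard normal density, and the weights maximize $\prod_i\tau_i(x)$, as in Cai (2002) and De Gooijer and Zerom (2003). With $v_i=(X_i-x)/h$, this means

$$\tau_i(x)=\frac1{n\{1+\lambda v_iK(v_i)\}},\qquad \sum_i\frac{v_iK(v_i)}{1+\lambda v_iK(v_i)}=0,$$

where $\lambda$ is the unique root that makes all denominators positive. If there is no such root, put $\lambda=0$.

### Condition 2

The density $g$ is positive, bounded and locally Lipschitz on $\mathbb R$.

### Condition 3

There are locally Lipschitz functions $A<B$ and $\bar f>0$, with $\bar f$ bounded, such that $f(y|x)=\bar f(x)$ for $A(x)\le y\le B(x)$. For some $p\ge0$ and all other $y$,

$$\bar f(x)-f(y|x)\ge c\,\min\{1,\operatorname{dist}(y,[A(x),B(x)])\}^p,$$

where $c>0$ can be chosen uniformly on each bounded set of $x$.

### Condition 4

For some $\eta\in(0,1]$:

- (i) $h\to0$ and $nh^{2+\eta}\to\infty$
- (ii) $n^\eta h\to0$

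Condition 3 covers uniform errors ($p=0$) and trapezoidal errors ($p=1$). Conditions 1–3 and 4(i) are assumed throughout. Condition 4(ii) is used only in Lemma 5 and Theorem 2. All proofs also apply to the NW estimator, on putting $\lambda\equiv0$.

## MAIN RESULTS

Four lemmas lead to Theorem 1, and a fifth leads to Theorem 2. Some notation is needed first.

**Geometry.** Let $S=\{(x,y):A(x)\le y\le B(x)\}$, and let $d(x,y)$ be the Euclidean distance to the complement of $S$. For $r\ge0$ put

$$A_r(x)=\max_{|v|\le r}\{A(x+v)+\sqrt{r^2-v^2}\},\qquad B_r(x)=\min_{|v|\le r}\{B(x+v)-\sqrt{r^2-v^2}\}.$$

The closed disc of radius $r$ about $(x,y)$ lies in $S$ exactly when $A_r(x)\le y\le B_r(x)$. Thus $d\ge r$ on this interval and $d\le r$ off it. Both endpoints are continuous and strictly monotone in $r$, and they meet at a unique radius $R(x)>0$. Their common value $\mu(x)$ is the point of the section that is equidistant from the two edges of $S$. The graph of $\mu$ will be called the *medial axis* of the band.

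**Conventions.** Fix a compact interval $I$ of positive length. The positive constants $c,C$ may change from line to line. Put

$$\sigma=(nh^2)^{1/2},\qquad L=\log(1/h),\qquad u=(2L)^{1/2},\qquad \beta=\frac{\eta}{4p+4}.$$

Then $\sigma\ge h^{-\eta/2}$ for large $n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(h^m)$ for every $m$. Write $\xi\prec\alpha$ if, for every $\epsilon>0$, $|\xi|\le h^{-\epsilon}\alpha$ w.o.p. For a random field, this refers to the supremum over its domain.

Three standard inequalities are used.

- **(T1) Rosenthal.** For independent centred $\xi_i$ and $\nu\ge2$, $E|\sum\xi_i|^\nu\le C_\nu\{(\sum E\xi_i^2)^{\nu/2}+\sum E|\xi_i|^\nu\}$. The analogous bound holds for compensated Poisson integrals.
- **(T2) Sobolev.** On a unit cube of dimension at most three, $\sup|\xi|^\nu\le C_\nu\int(|\xi|^\nu+|\nabla\xi|^\nu)$ for $\nu\ge4$. Hence a field whose values and first derivatives are $O(\alpha)$ in every $L^\nu$ is $\prec\alpha$ on any union of $h^{-C}$ unit cubes.
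- **(T3) Borell.** A bounded centred Gaussian field with variances at most $v$ satisfies $\Pr(\sup\xi>E\sup\xi+z)\le e^{-z^2/2v}$ for $z>0$.

**Rescaling.** Put $(s,t)=(x,y)/h$ and $(s_i,t_i)=(X_i,Y_i)/h$, and regard $\lambda$ as a function of $s$. The variable $s$ stays within a bounded distance of $I/h$, and all bounds are uniform in $s$. Let

$$q=g\bar f,\qquad \Delta(x,y)=q(x)-f(x,y)\ge0,\qquad \phi_\ell(v)=\frac{K(v)}{1+\ell vK(v)}\quad(|\ell|\le1).$$

Since $|vK(v)|<1/4$, we have $4/5\le\phi_\ell/K\le4/3$. Every derivative of $\phi_\ell(v)K(w)$ is bounded by $Ce^{-(v^2+w^2)/4}$. Define

$$P(s,t;\ell)=\sum_i\phi_\ell(s_i-s)K(t_i-t),\qquad a(s)^2=\sigma^2\|K\|_2^2\int K(v)^2q(hs+hv)\,dv,$$

$$Z(s,t;\ell)=\frac{P-EP}{a(s)},\qquad D(s,t;\ell)=\frac{\sigma^2}{a(s)}\iint\phi_\ell(v)K(w)\Delta(hs+hv,ht+hw)\,dv\,dw.$$

The function $a/\sigma$ equals $\|K\|_2^2\,q(hs)^{1/2}+O(h)$, and each of its derivatives is $O(h)$.

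Omitting $\ell$ means that $\ell=\lambda(s)$ is substituted after the expectation is taken. The field

$$F(s,t)=Z(s,t)-D(s,t)$$

differs from $P(s,t)/a(s)$ by a function of $s$ alone. Therefore $M_n(hs)/h$ is the smallest maximizer of $F(s,\cdot)$.

### Lemma 1

(a) $\lambda\prec h^{1/2}$. For each $j$, w.o.p. $\lambda$ is smooth and $|\lambda^{(j)}|\le C_j$.

(b) Over all $t\in\mathbb R$, the field $Z(s,t)$ and each of its derivatives are $\prec1$, and $Z(s,t)-Z(s,t;0)\prec h^{1/2}$.

### Proof

Put $\Theta(s,\ell)=(nh)^{-1}\sum_i(s_i-s)\phi_\ell(s_i-s)$. Each derivative of $E\Theta$ is bounded, because it can be placed on the kernel. The symmetry of $K$ and Condition 2 give

$$E\Theta(s,0)=O(h),\qquad \partial_\ell E\Theta=-\int v^2\phi_\ell(v)^2g(hs+hv)\,dv\le-c.$$

By (T1) and (T2), $\Theta-E\Theta$ and its derivatives are $\prec(nh)^{-1/2}\le h^{1/2}$. So w.o.p. $\Theta(s,\cdot)$ has exactly one root in $[-1,1]$, and this root is $\prec h^{1/2}$. It makes all denominators positive, so it is $\lambda(s)$. Implicit differentiation completes (a).

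For (b), put $e(s,t)=\iint e^{-(v^2+w^2)/4}f(hs+hv,ht+hw)\,dv\,dw$. Then $e\le C$ and $\int e\,dt\le C/h$. By (T1), the $\nu$th absolute moment of each derivative of $Z(s,t;\ell)$ is at most $Ce(s,t)$. Summing (T2) over unit cubes shows that the $\nu$th moment of its supremum over $(s,t,\ell)$ is $O(h^{-2})$. As $\nu$ is arbitrary, the supremum is $\prec1$. Now use (a), the chain rule and the mean value theorem in $\ell$. ∎

### Lemma 2

Write $d=d(hs,ht)$. The following hold w.o.p.

(a) $0\le D\le C\sigma e^{-d^2/2h^2}$, and each derivative of $D$ is $O(\sigma e^{-d^2/4h^2})$.

(b) For fixed $x=hs$ and $0\le r<r'$, $D(s,t)\ge c\sigma e^{-r'^2/2h^2}$ whenever $ht\notin[A_r(x),B_r(x)]$.

(c) $D(s',t)\ge ch^{-\eta/4}$ whenever $|s'-s|\le1$ and $ht\notin[A(hs)-2h^\beta,B(hs)+2h^\beta]$.

### Proof

The function $\Delta$ is bounded and vanishes on $S$. The integral defining $D$ therefore runs over $v^2+w^2\ge d^2/h^2$. Together with Lemma 1(a), this gives (a).

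For (b), consider the integral of $\Delta$ over the disc of radius $r'$ about $(x,y)$. It is continuous in $y$. By Condition 3, it is positive on the closed set $\{y:d(x,y)\le r\}$ and bounded away from zero for large $|y|$. So it is at least $c$ on that set. On the disc, $\phi_\ell(v)K(w)\ge ce^{-r'^2/2h^2}$.

For (c), restrict the integral to $|v|,|w|\le1$. There $\Delta\ge ch^{p\beta}\ge ch^{\eta/4}$. ∎

To state the Gaussian approximation, fix a smooth even function $\chi$ that equals 1 on $[-1/2,1/2]$ and vanishes off $[-1,1]$. Let $k$ be $K(\cdot)\chi(\cdot/L)$, normalized so that $\|k\|_2=1$. For a planar white noise $W$, put

$$G(s,t)=\iint k(v-s)k(w-t)\,dW(v,w),$$

$$\tilde G(s,t)=\frac{\sigma\|K\|_2^2}{a(s)}\iint k(v-s)k(w-t)f(hv,hw)^{1/2}\,dW(v,w).$$

Both fields have dependence range $2L$ in each coordinate, and their derivatives have bounded variances. The covariance of $G$ is $\gamma(s-s')\gamma(t-t')$, where $\gamma=k*k$. The difference $\gamma(t)-e^{-t^2/4}$ and its derivatives are uniformly $O(h)$. Since $f\le q$, we have $\operatorname{Var}\tilde G\le1+O(h)$. By (T2) and (T3), on any unit square and for fixed $\theta>0$,

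$$\Pr(\sup\tilde G>\theta u-1)\le h^{\theta^2-o(1)}.\tag{2}$$

The same bound holds for $G$. Finally, put $J_s=h^{-1}[A(hs)+h^\beta,\,B(hs)-h^\beta]$.

### Lemma 3

The sample and $W$ can be constructed on one probability space so that, for some $c>0$:

(a) $Z-\tilde G\prec h^c$ on $|t|\le C/h$.

(b) On $[s,s+1]\times J_s$, $Z-G$ and its derivatives up to order two are $\prec h^c$.

(c) For each $s$, with probability $1-O(h^c)$, $F(s',t)\le(1-\beta/4)u$ for all $s'\in[s,s+1]$ and $t\notin J_s$.

### Proof

By Lemma 1, it suffices in (a) to treat $Z(s,t;0)$. Replace $n$ by an independent Poisson variable with mean $n$. Each added or deleted summand is bounded and has absolute mean $O(h^2)$. So $Z$ changes by $O\{(1+n^{1/2}h^2)/\sigma\}=O(\sigma^{-1}+h)$ in every $L^\nu$.

Divide the $(s,t)$ plane into squares of side $\alpha=h^{\eta/8}$. By Komlós *et al.* (1976), a centred Poisson variable with variance $m$ can be coupled with an $N(0,m)$ variable so that their difference has $L^\nu$ norm at most $C_\nu\log(2+m)$. Couple in this way, independently over the squares, the centred count of each square and the integral of $\sigma f(hv,hw)^{1/2}$ against $W$ over that square.

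Replacing $K(v-s)K(w-t)$ by its values at the centres of the squares changes the normalized Poisson and Gaussian integrals by $O(\alpha)$ in $L^\nu$, by (T1). The two discretized integrals differ by $O\{\alpha^{-2}\sigma^{-1}\log(2+\sigma^2)\}=O(\alpha)$. Truncating $K$ in the Gaussian integral costs $O(h)$. The same estimates hold for first derivatives, so (T2) gives (a).

Within distance $2L$ of $[s,s+1]\times J_s$ we have $f(hv,hw)=q(hv)=q(hs)+O(hL)$. Hence $\tilde G-G\prec h$ on this rectangle, and so $Z-G\prec h^c$. All derivatives of $Z-G$ are $\prec1$. The inequality $\|\xi\|_{C^2}\le C\|\xi\|_\infty^{1/2}\|\xi\|_{C^4}^{1/2}$ on unit squares gives (b), with a smaller $c$.

In the region of Lemma 2(c), $F<0$ w.o.p. The rest of the region in (c) is covered by $O(h^{\beta-1})$ unit squares, on which $F\le\tilde G+1$ w.o.p. Eq. 2 with $\theta=1-\beta/4$ bounds the probability of failure by $h^{\beta/2-o(1)}$. ∎

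### Lemma 4

Fix $s$ and an interval $J$ whose length is of exact order $1/h$. Let $H_1\ge H_2\ge H_3$ be the three largest critical values of $G_0=G(s,\cdot)$ in $J$, attained at $T_1,T_2,T_3$, with any fixed convention if there are fewer than three. Put

$$\zeta=G_s(s,T_2)-G_s(s,T_1),\qquad N_j=[T_j-1,T_j+1].$$

Then, for some $c>0$:

(a) The law of $(T_1,T_2,\zeta,H_1,H_2,H_3)$ is within $O(h^c)$ in total variation of the following law. The variables $T_1$, $T_2$, $\zeta$ and the vector $(H_1,H_2,H_3)$ are independent. Each $T_j$ is uniform on $J$, $\zeta$ is standard normal, and

$$H_j^2=2\log_+\frac{|J|}{2\sqrt2\,\pi E_j},$$

where $E_1<E_2<E_3$ are the first points of a unit Poisson process and $\log_+=\max(\log,0)$.

(b) With probability $1-O(h^c)$, $H_3\ge(1-\beta/8)u$, the intervals $N_1,N_2$ are disjoint subsets of $J$, $G_0''\le-1$ on them, and $G_0\le H_3$ on the rest of $J$.

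### Proof

Put $\gamma_2=-\gamma''(0)=1/2+O(h)$. By Rice's formula (Azaïs and Wschebor, 2009, Chapter 6), the expected number per unit length of critical points with height in $dv$, around which the path satisfies an open condition $\mathcal O$, is

$$\frac{e^{-v^2/2}}{2\pi\sqrt{\gamma_2}}\,E\big[\,|G_0''(0)|1_{\mathcal O}\,\big|\,G_0(0)=v,\ G_0'(0)=0\big]\,dv.\tag{3}$$

Under this conditioning $G_0=v\gamma+\Upsilon$. Here $\Upsilon$ is centred Gaussian, its law does not depend on $v$, and its derivatives have bounded variances. Hence there is an absolute constant $\kappa\in(0,0.01)$ with two properties. First, for $v\ge0.99u$, the intensity of all critical points is

$$\frac{ve^{-v^2/2}}{2\sqrt2\,\pi}\{1+O(h^\kappa)\}.\tag{4}$$

Second, by (T3), with $b=h^{-\kappa}$,

$$\Pr\Big\{\sup_{|t|\le b}(|\Upsilon|+|\Upsilon''|)>u/100\Big\}=O(h^{2\kappa}).\tag{5}$$

Put $\theta=1-\min(\kappa/4,\beta/8)$. Let $\Xi$ be the point process of positions and heights of the critical points in $J$ with height at least $\theta u$. Its expected size $\Lambda$ has exact order $h^{\theta^2-1}$. So $\Lambda$ grows like a power of $1/h$, and $\Lambda=O(h^{-\kappa/2})$.

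Call a point of $\Xi$ *isolated* if $G_0''\le-1$ within distance 1 of it and $G_0<0.9u$ at all distances from 1 to $b$. For large $n$, $\gamma''\le-0.19$ on $[-1,1]$ and $\gamma(t)\le0.78$ for $|t|\ge1$. A point of height at most $1.1u$ is therefore isolated unless the event in Eq. 5 occurs. Higher points have expected number $O(h^{0.2})$. By Eq. 3 and the Cauchy–Schwarz inequality, the expected number of non-isolated points is $O(\Lambda h^\kappa+h^{0.2})=O(h^{\kappa/2})$.

Split $J$ into blocks of length $b$ separated by gaps of length $2L$. The gaps and the leftover piece contain $O\{\Lambda(L/b+bh)\}$ points on average. The restrictions of $\Xi$ to the blocks are independent.

For any point process with $N$ points, its law restricted to $\{N=1\}$ lies below its mean measure, and the missing mass is $E[N;N\ge2]$. Two processes with the same mean measure therefore differ in total variation by at most a constant times the sum of these two expectations. For a Poisson process, the expectation is at most $(EN)^2$. For $\Xi$ on a block, it is at most the expected number of non-isolated points in the block.

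Summing over blocks and using Eq. 4, $\Xi$ is within

$$O\{h^{\kappa/2}+\Lambda(L/b+bh)+\Lambda^2bh\}=O(h^c)$$

of the Poisson process on $J\times[\theta u,\infty)$ with intensity $ve^{-v^2/2}/(2\sqrt2\pi)$. That process has at least three points w.o.p. This gives the stated law of the positions and heights.

With probability $1-O(h^c)$, then, $\Xi$ has at least three points, all of them are isolated, and $G_0<0.9u$ within distance 1 of the ends of $J$. Each component of $\{G_0>H_3\}\cap J$ then contains $T_1$ or $T_2$ and lies in the corresponding $N_j$. This proves (b).

On the same event $|T_1-T_2|>2L$. Since $\gamma'(0)=0$, the process $G_s(s,\cdot)$ is independent of $G_0$, and its covariance is $\gamma_2\gamma$. Given $G_0$, the variable $\zeta$ is therefore $N(0,2\gamma_2)$. This completes (a). ∎

Put $\Gamma=H_1-H_2$. Under the law in Lemma 4(a), $E_1/E_2$ and $(E_2/E_3)^2$ are independent uniform variables, and the first is independent of $E_2$. Also $0<H_3\le H_1\le2u$ outside an event of probability $O(h^3)$. Under that law, for $z>0$,

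$$\Pr(\Gamma>z\mid H_2)=e^{-H_2z-z^2/2}\ \text{ on }\{H_2>0\},\qquad \Pr(H_1-H_3\le z)=O(u^2z^2+h^3).\tag{6}$$

In particular, on $\{H_2>0\}$ the conditional density of $\Gamma$ is at most $H_2+1$.

### Theorem 1

Assume Conditions 1–3 and 4(i), and let $h\sqrt{\log n}\to\rho\in[0,\infty]$. For each $x$:

(a) If $\rho<R(x)$, then $M_n(x)\xrightarrow{d}U[A_\rho(x),B_\rho(x)]$.

(b) If $\rho\ge R(x)$, then $M_n(x)\xrightarrow{p}\mu(x)$.

At finitely many distinct points the convergence is joint, and the limits are independent.

### Proof

Put $s=x/h$ and drop the argument $x$. We have $\sigma=\exp(\rho_n^2/2h^2)$, where $\rho_n^2=h^2\log(nh^2)\to\rho^2$.

For (b), take $0<r<r'<R$. By Lemma 2, w.o.p., for all $ht\notin[A_r,B_r]$,

$$D(s,t)-D(s,\mu/h)\ge\sigma\big(ce^{-r'^2/2h^2}-Ce^{-R^2/2h^2}\big)\ge e^{c/h^2}.$$

Since $Z\prec1$, it follows that $M_n\in[A_r,B_r]$ w.o.p. Let $r\uparrow R$.

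For (a), take a small $\epsilon>0$ and put

$$J=J_s\cap h^{-1}[A_\rho-\epsilon,B_\rho+\epsilon],\qquad J^0=h^{-1}[A_\rho+\epsilon,B_\rho-\epsilon].$$

With probability tending to one, $F(s,\cdot)\le(1-\beta/4)u$ off $J$. Off $J_s$ this is Lemma 3(c), which settles the case $\rho=0$. If $\rho>0$, choose $r<r'<\rho$ with $[A_r,B_r]\subset[A_\rho-\epsilon,B_\rho+\epsilon]$. Lemma 2(b) then gives $D\ge e^{c/h^2}$, and so $F<0$, on $J_s\setminus J$.

Next, $hJ^0\subset[A_r,B_r]$ for some $r>\rho$. Hence $D\le e^{-c/h^2}$ on $J^0$ by Lemma 2(a). By Lemma 3(b), w.o.p.,

$$F(s,\cdot)\le G_0+h^c\ \text{ on }J,\qquad F(s,\cdot)\ge G_0-h^c\ \text{ on }J^0.$$

Apply Lemma 4 to $J$. With probability $1-O(\epsilon)-o(1)$ we have $T_1\in J^0$ and, by Eq. 6, $\Gamma>2h^c$. Then $F(s,T_1)$ exceeds every value of $F(s,\cdot)$ outside $N_1$, so $|M_n-hT_1|\le h$.

The variable $hT_1$ is asymptotically uniform on $[A,B]\cap[A_\rho-\epsilon,B_\rho+\epsilon]$. The variables $T_1$ belonging to distinct values of $x$ are independent for large $n$, because they use disjoint strips of $W$. Letting $\epsilon\to0$ proves (a) and the joint statement. ∎

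A point $x$ is called a *tie* if $f_n(\cdot|x)$ has more than one maximizer.

### Lemma 5

Assume Conditions 1–4 and fix $\epsilon>0$. With probability tending to one:

(a) All maximizers of $f_n(\cdot|x)$, $x\in I$, lie in $[-C,C]$.

(b) The discontinuities of $M_n$ in $I$ are exactly the ties. At each of them the two one-sided limits exist and differ.

(c) Every subinterval of $I$ of length at most $h$ contains at most $h^{-\epsilon}$ ties.

### Proof

We may take $\epsilon$ small, and it suffices to prove (c) with $h^{-C\epsilon}$. By Condition 4(ii), $n\le h^{-C}$. On $[s,s+1]\times J_s$ we have $d\ge ch^\beta$. By Lemma 2(a), $D$ and its derivatives are there smaller than every power of $h$. Hence, on this rectangle,

$$\|F-G\|_{C^2}\prec h^c,\qquad \|F\|_{C^3}\prec1.\tag{7}$$

**Step 1: Few unit squares contain a maximizer.** The process $G(s,\cdot)$ takes at least $c/(hL)$ independent standard normal values in $J_s$. Their maximum exceeds $(1-\epsilon/2)u$ w.o.p. Applying this on a grid of mesh $h$ and using Eq. 7, w.o.p. $\max_tF(s,t)>(1-\epsilon)u$ for all $s$. Lemmas 1(b) and 2(c) then give (a).

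By Lemma 3(a), every maximizer lies in a unit grid square on which $\sup\tilde G>(1-\epsilon)u-1$. By Eq. 2, each square has this property with probability at most $h^{1-2\epsilon}$. The $O(1/h)$ relevant squares above a unit $s$-interval split into $O(L)$ independent families. By Chernoff's bound, w.o.p. at most $h^{-3\epsilon}$ squares above any unit interval contain a maximizer.

**Step 2: Sample points surround each maximizer.** Fix $c_1\in(0,1)$. At a maximizer $(s,t)$ we have $D\le Z\prec1$. So the integral of $\Delta(h\cdot,h\cdot)$ over $[s-\frac12,s+\frac12]\times[t-2,t+2]$ is $o(1)$. Every cell of a fixed grid of mesh $c_1/2$ inside this rectangle therefore has expected count at least $c\sigma^2$. There are $O(h^{-2})$ cells with so large an expected count, and each is empty with probability at most $e^{-c\sigma^2}$. Thus, w.o.p., every square of side $c_1$ in any such rectangle contains a sample point.

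**Step 3: An equation for ties.** For $z=(s,t,t')$, use divided differences of $P(s,\cdot)$ to define

$$\Phi(z)=\big(P[t,t],\ P[t,t,t'],\ P[t,t,t',t']\big)=\sum_i\phi_{\lambda(s)}(s_i-s)\,\psi(t_i).$$

Here $\psi(w)$ is the same vector of divided differences for $K(w-\cdot)$. A divided difference is an average of a derivative. Hence $\Phi$ is smooth, also at $t=t'$, and by Lemma 1(a) each of its derivatives is $O(n)$ w.o.p. Each derivative of $\psi$ in $(w,t,t')$ is bounded.

For $t<t'$, $\Phi$ is the image of

$$\Phi^0=\big(P_t(s,t),\ P(s,t')-P(s,t),\ P_t(s,t')\big)$$

under a triangular matrix with determinant $(t'-t)^{-4}$. If $hs\in I$ and $t<t'$ both maximize $P(s,\cdot)$, call $z$ a *tie triple*. Every tie triple is a zero of $\Phi$.

Put $\mathcal M(w_1,w_2,w_3)=|\det(\psi'(w_1),\psi'(w_2),\psi'(w_3))|$. We claim that $c_1$ can be chosen with the following property. Whenever $0\le t'-t\le C/h$, we have $\mathcal M\ge ch^4$ on a product of three intervals of length $c_1$, each contained in $[t-2,t+2]$ or in $[t'-2,t'+2]$.

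As $t'-t\to\infty$, the function $(t'-t)^4\mathcal M$ is uniformly Lipschitz in $w$. Its value at $(t,t+1,t')$ tends to $K''(0)^2|K'(1)|>0$. This proves the claim for large $t'-t$.

For bounded $t'-t$, note that the three divided-difference functionals are linearly independent, as cubic polynomials show. Their convolutions with $K'$ are then linearly independent, by the Fourier transform. These convolutions are analytic, so they remain independent on $[t,t+1]$. The maximum of $\mathcal M$ over $[t,t+1]^3$ is therefore positive. It is continuous in $t'-t$, and compactness completes the proof of the claim.

Call $z$ *flexible* if there are three sample points, with $|s_i-s|\le1$ and $|t_i|\le C/h$, at whose ordinates $\mathcal M\ge h^5$. By the claim and Step 2, w.o.p. every point within distance $h^5$ of a tie triple is flexible.

**Step 4: Ties are nondegenerate.** Let $\mathcal E$ be the event $\sup|\lambda|\le1$, which depends only on the $X_i$. For fixed $z$ and all $\alpha>0$,

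$$\Pr(\mathcal E,\ z\text{ is flexible},\ |\Phi(z)|\le\alpha)\le h^{-C}\alpha^3.\tag{8}$$

To see this, fix three indices and condition on all the $X_i$ and all other responses. As a function of the three remaining $t_i$, $\Phi(z)$ has bounded first and second derivatives. Wherever these indices witness flexibility, its Jacobian has smallest singular value at least $ch^5$.

Cover $[-C/h,C/h]^3$ by $O(h^{-21})$ cubes of side $h^6$. On a cube that contains such a point, the map multiplies distances by at least $ch^5$. So $\{|\Phi|\le\alpha\}$ has volume $O(h^{-15}\alpha^3)$ in that cube. The $t_i$ have bounded conditional densities. Summing over the cubes and the at most $n^3$ choices of indices gives Eq. 8.

Suppose that at some tie triple the derivative $\Phi'$ with respect to $z$ has a singular value at most $\delta_0$, where $\delta_0\le h^6$. Take a box about this triple with sides $\delta_0,\delta_0^2,\delta_0^2$, the long side in the corresponding singular direction. The box has volume $\delta_0^5$, it consists of flexible points, and $|\Phi|\le Cn\delta_0^2$ on it. By Eq. 8, the expected volume of such points in the relevant cube of side $C/h$ is at most $h^{-C_2}\delta_0^6$ for some constant $C_2$.

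Choose $\delta_0=h^{C_2+6}$. By Markov's inequality, with probability tending to one,

$$\|\Phi'(z)^{-1}\|\le1/\delta_0\quad\text{at every tie triple}.\tag{9}$$

At a tie triple, the Jacobian determinant of $\Phi^0$ is $\pm P_{tt}(s,t)P_{tt}(s,t')\{P_s(s,t')-P_s(s,t)\}$. Thus the maximizers at a tie are nondegenerate, finite in number, and have distinct values of $P_s$. The branch with the smallest value wins immediately to the left, and the branch with the largest wins immediately to the right. Away from ties, $M_n$ is continuous by compactness. This proves (b).

**Step 5: Counting.** Put $r_0=\delta_0/n^2$. Within distance $r_0$ of a tie triple $z_0$ we have $\|\Phi'-\Phi'(z_0)\|\le\delta_0/4$. By Eq. 9, distinct tie triples are more than $r_0$ apart.

Take a cube of side $h^\epsilon$, and let $\Phi_m$ be the Taylor polynomial of $\Phi$ of degree $m$ at its centre. For a large fixed $m$, on the doubled cube,

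$$\|\Phi-\Phi_m\|_{C^1}\le C_mnh^{\epsilon m}\le\delta_0r_0/8.$$

If $z_0$ lies in the cube, then $z\mapsto z-\Phi'(z_0)^{-1}\Phi_m(z)$ is a contraction of the ball of radius $r_0/4$ about $z_0$ into itself. So $\Phi_m$ has a nondegenerate zero in that ball. By Bézout's theorem, three polynomials of degree at most $m$ in three variables have at most $m^3$ nondegenerate common zeros.

Each unit cube therefore contains $O(h^{-3\epsilon})$ tie triples. By Step 1, a unit $s$-interval carries $O(h^{-9\epsilon})$ of them. ∎

Define

$$\omega(w)=\frac1{\sqrt\pi}\int_0^\infty\Big(\log_+\frac{w}{2\sqrt2\,\pi z}\Big)^{1/2}ze^{-z}\,dz.$$

Then $\omega(w)\sim\sqrt{(\log w)/\pi}$ as $w\to\infty$, and $|\omega(w)-\omega(w')|\le|\log(w/w')|^{1/2}$.

### Theorem 2

Assume Conditions 1–4. Let $\mathcal D_n$ be the set of all discontinuities of $M_n$ in $I$. With probability tending to one, $\mathcal D_n$ is finite and consists of jumps. There is $c>0$ such that, for every bounded Lipschitz function $\Psi$ on $\mathbb R^3$,

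$$h\sum_{x\in\mathcal D_n}\Psi\big(x,M_n(x-),M_n(x+)\big)=\int_I\omega\Big(\frac{B(x)-A(x)}h\Big)E\Psi(x,U_x,U_x')\,dx+O_p(h^c),$$

where $U_x$ and $U_x'$ are independent and uniform on $[A(x),B(x)]$. In particular,

$$\#\mathcal D_n=\{1+o_p(1)\}\,\frac{|I|}{h}\sqrt{\frac{\log(1/h)}{\pi}}.$$

### Proof

The first assertion follows from Lemma 5. Choose $c_0\le\beta$ so that Eq. 7 and Lemmas 3 and 4 hold with exponent $c_0$. Divide $I/h$ into equal cells of length $\delta\sim h^{c_0/3}$, and put $Q=h^{-c_0/12}$.

For a cell $[s,s+\delta]$, use the variables of Lemma 4 with $J=J_s$. Call the cell *good* if:

- the conclusions of Lemmas 3(c) and 4(b) hold;
- on $[s,s+1]\times J_s$, all partial derivatives of $F-G$ of order $0,1,2$ are bounded by $\delta^2$, and those of $F$ of order at most three are bounded by $Q$;
- $H_1-H_3>4Q\delta$, $\ \Gamma>30Q^2\delta^2$ and $|\Gamma-\zeta\delta|>30Q^2\delta^2$.

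By Lemma 4(a) and Eq. 6, a cell is bad with probability $O(u^2Q^2\delta^2)$.

**A good cell.** Let $s'\in[s,s+\delta]$. We have $|F(s',\cdot)-G_0|\le2Q\delta$ on $J_s$. Since $H_3\ge(1-\beta/8)u$, every maximizer of $F(s',\cdot)$ lies in $J_s$. There it satisfies $G_0\ge H_1-4Q\delta>H_3$, so it lies in $N_1\cup N_2$.

On $N_j$ we have $F_{tt}(s',\cdot)\le-1/2$, and $|F_t(s',T_j)|\le2Q\delta$. Hence $V_j(s')=\max_{N_j}F(s',\cdot)$ is attained at a unique point, within $4Q\delta$ of $T_j$. The derivative $V_j'(s')$ equals $F_s$ at that point, so it is within $6Q^2\delta$ of $G_s(s,T_j)$. Therefore

$$|(V_1-V_2)(s)-\Gamma|\le2\delta^2,\qquad |(V_1-V_2)'+\zeta|\le12Q^2\delta.$$

If $\zeta\le12Q^2\delta$, then $V_1>V_2$ throughout the cell, and $\Gamma>\zeta\delta$. Otherwise $V_1-V_2$ is strictly decreasing, starts positive, and ends with the sign of $\Gamma-\zeta\delta$. In both cases the cell contains exactly $1\{\Gamma<\zeta\delta\}$ jumps, and a jump leads from $N_1$ to $N_2$.

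A good cell thus contributes $\xi_s+O(h)$ to the sum over $\mathcal D_n$, where

$$\xi_s=\Psi(hs,hT_1,hT_2)\,1\{\Gamma<\zeta\delta\}.$$

**The bad cells.** There are $|I|/(h\delta)$ cells, of which $O_p(h^{-1}u^2Q^2\delta)$ are bad. By Lemma 5, with probability tending to one none contains more than $Q$ jumps. Hence

$$h\sum_{x\in\mathcal D_n}\Psi\big(x,M_n(x-),M_n(x+)\big)=h\sum_s\xi_s+O_p(u^2Q^3\delta+h/\delta),\tag{10}$$

and $Q^3\delta\sim h^{c_0/12}$.

**Variance and mean.** The variable $\xi_s$ is bounded and depends only on $W$ in the strip $|v-s|\le L$. So

$$\operatorname{Var}\Big(h\sum_s\xi_s\Big)=O(hL/\delta^2).\tag{11}$$

Under the law in Lemma 4(a), Eq. 6 gives

$$\Pr(\Gamma<\zeta\delta)=\delta\,EH_2\,E\max(\zeta,0)+O(u^2\delta^2)=\delta\,\omega(|J_s|)+O(u^2\delta^2).$$

Here we used $E\max(\zeta,0)=(2\pi)^{-1/2}$ and the density $ze^{-z}$ of $E_2$. Under that law the event is independent of $(T_1,T_2)$. Also $hJ_s$ differs from $[A(hs),B(hs)]$ by $h^\beta$ at each end. With $x=hs$, it follows that

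$$\delta^{-1}E\xi_s=\omega\Big(\frac{B(x)-A(x)}h\Big)E\Psi(x,U_x,U_x')+O\big(u^2\delta+h^{c_0}/\delta+uh^{\beta/2}\big).$$

Thus $h\sum_sE\xi_s$ is, up to $O(h^c)$, a Riemann sum of mesh $h\delta$ for the integral in the theorem. The integrand is Hölder continuous of order $1/2$ with constant $O(u)$. Eq. 10 and 11 now give the formula, and $\Psi\equiv1$ gives the count. ∎

## APPLICATIONS

Both examples are exact consequences of the theorems and use no simulation.

### Example 1

In model (1), Conditions 2 and 3 hold with $A(x)=\sin\{2\pi(1-x)^2\}$, $B=A+1$ and $p=0$. The bandwidths of Salha and El Shekh Ahmed satisfy $nh^3\to\infty$ and $nh^{10}\to0$. They therefore satisfy Condition 4 with $\eta=1/10$, and $\rho=0$. By Theorem 1,

$$M_n(x)-A(x)\xrightarrow{d}U[0,1].$$

In the limit, the estimator has the law of a single new response at $x$.

By Lemma 5(a), $M_n$ may be truncated on $I$. Asymptotic independence at pairs of points and dominated convergence then give, for every bounded measurable function $m$,

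$$\int_I(M_n-m)^2dx\xrightarrow{p}\frac{|I|}{12}+\int_I\Big(A+\frac12-m\Big)^2dx.$$

So no curve is estimated consistently. For the signal $m=A$ the limit is $|I|/3$. By Theorem 2, the absolute sizes of the jumps in $I$ add up to

$$\{1+o_p(1)\}\,\frac{|I|}{3h}\sqrt{\frac{\log(1/h)}\pi}.$$

If instead $h\to0$ and $h\sqrt{\log n}\to\infty$, the estimator converges to $\mu$, which is not the regression function $A+1/2$. At $x=1$, the choice $v^2=1/10$ gives

$$A_{1/3}(1)\ge\sin(\pi/5)+90^{-1/2}>2/3=B_{1/3}(1).$$

Hence $R(1)<1/3$ and $\mu(1)>2/3$, while the conditional mean and median both equal $1/2$.

### Example 2

Let $Y=4X^2+\varepsilon$, with $X$ and $\varepsilon$ as in (1), and take $x=0$. Then $B_r(0)=1-r$. Also $A_r(0)=r$ for $r\le1/8$, and $A_r(0)=4r^2+1/16$ for $r\ge1/8$. So $R(0)=3/8$, and Theorem 1 gives the following limits.

| $\rho=\lim h\sqrt{\log n}$ | Limit of $M_n(0)$ |
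|---|---|
| $0\le\rho\le1/8$ | $U[\rho,\,1-\rho]$ |
| $1/8<\rho<3/8$ | $U[4\rho^2+1/16,\,1-\rho]$ |
| $\rho\ge3/8$ | $5/8$ |

If the same covariate is recorded as $X'=2X$, the model becomes $Y=X'^2+\varepsilon$, and the limit for $\rho\ge1/2$ is $1/2$. Although the bandwidth tends to zero, the value to which the estimator converges depends on the unit in which the covariate is measured.
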